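\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\1}{\mathbf 1}
\newcommand{\ent}{\mathsf H}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Threshold for Reconstructing Gaussian Records\\ from Higher-Order Federated Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-round federated methods gain accuracy by having each site release derivative tensors of order $r\ge3$. We determine when such a tensor exposes the records behind it, for $n$ independent standard Gaussian records in dimension $p\to\infty$, with $r$ fixed and $n$ of order $p^{r-1}$. When the records carry equal or nearly equal weights, there is an all-or-nothing transition at $n_*=p^{r-1}/r!$, which is asymptotically the generic rank. If $n/n_*$ has a limit below one, a sufficiently high fixed precision allows a computationally unbounded attacker to recover almost all records almost exactly, up to sign. If the limit exceeds one, then at every fixed precision no attacker can produce a subexponential list of vectors that correlates with a positive fraction of the records. For logistic regression with a coefficient vector of small norm, rounded fourth-order summaries therefore have the threshold $p^3/24$. For every order $r\ge3$ and every fixed nonzero norm, we locate the threshold within an explicit constant factor.
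\end{abstract}

\section{Introduction}

Institutions join federated analyses because they cannot share individual records. Each site releases a summary of its criterion function instead, on the understanding that an aggregate over many individuals does not disclose them. Since every synchronization of the sites is costly, recent methods put more into each summary. Montagnani, Coolen and Jonker \cite{mcj} transmit the third derivative of the local log-likelihood. Zhang \cite{zhang} transmits derivatives through order four and proves that the resulting single-round estimator is within $o_P(N^{-1})$ of the pooled estimator, where $N$ is the total sample size.

Zhang closes by suggesting still higher orders, and by warning that privacy may suffer once a tensor has more entries than the site has observations. The usefulness of the whole approach depends on this point. If a summary allows the records to be reconstructed, then releasing it amounts to pooling the data. We therefore ask how many records a site must hold before it can release a tensor of order $r$.

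In a generalized linear model, the derivative of order $r$ is a weighted sum of the tensors $x_i^{\otimes r}$, where $x_1,\ldots,x_n\in\R^p$ are the covariate vectors. Reconstruction is thus a tensor decomposition problem with about $p^r/r!$ equations and $np$ unknowns. The two counts agree at
\[
n_*=\frac{p^{r-1}}{r!},
\]
which is asymptotically the rank of a generic symmetric tensor \cite{ah}. Below the generic rank, an exactly known tensor generically has a unique decomposition, apart from three exceptional cases \cite{cov}. This does not settle the question on either side. Uniqueness need not survive rounding. More importantly, failure of uniqueness is no protection, because all plausible decompositions might lie close to the true one. For example, a linear summary with $\alpha np$ independent entries, $\alpha<1$, has infinitely many preimages and still explains a fraction $\alpha$ of the variance of Gaussian data.

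We show that tensors behave differently. Our results concern standard Gaussian records, fixed $r\ge3$, and $n$ proportional to $n_*$. First, for nearly equal weights, a tensor observed at any fixed precision explains a vanishing fraction of the variance as soon as $n\ge(1+\epsilon)n_*$. This holds although the tensor may carry an arbitrarily large constant number of bits per unknown. Second, when $n\le(1-\epsilon)n_*$, a fixed precision suffices to recover almost all records almost exactly, even with unknown weights and adversarial errors. Third, we transfer both statements to the rounded derivatives of a logistic log-likelihood at a data-dependent expansion point. For unequal weights, the two results leave a gap whose width is the ratio of the largest squared weight to the average one.

To our knowledge, the threshold for approximate recovery in random overcomplete tensor decomposition was not previously known. Exact information-theoretic limits are available for tensors of bounded rank \cite{lesieur,cmx} and for matrices of slowly growing rank \cite{bkr}, whereas the rank here is of order $p^{r-1}$. Polynomial-time methods reach rank about $p^{3/2}$ for $r=3$ \cite{mss}, and there is evidence that $p^{r/2}$ is the computational limit in general \cite{wein}. Tensor decomposition has been used to reconstruct training data from gradients \cite{wll}. All-or-nothing transitions are known for sparse rank-one tensors \cite{nwz}, and a sharp reconstruction transition has been found under differential privacy \cite{cbm}. In our logistic result no privacy mechanism is applied beyond rounding.

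The proof adds one covariate at a time, as in the entropic central limit theorem of Bubeck and Ganguly \cite{bg}. It also uses Stein kernels \cite{lnp}, which Mikulincer \cite{mik} applied to these tensors when $n\gg p^{2r-1}$, the Gaussian pinning argument of \cite{eam}, and a contact-point argument in the manner of Mourrat \cite{mourrat}. The new ingredients are an isotropy property of the posterior distribution and an explicit comparison function that remains valid all the way to the generic rank.

Section~\ref{sec:prelim} describes the summaries and defines reconstruction. Section~\ref{sec:theory} states the results and the inequality on which they rest, and Section~\ref{sec:conclusion} discusses their scope. The proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\avg_i$ for $n^{-1}\sum_{i=1}^n$. Logarithms are natural.

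\subsection{Single-round summaries}
\label{subsec:summaries}

Consider a site with independent observations $(x_i,y_i)$, $i=1,\ldots,n$, from a logistic model with coefficient $\theta^*\in\R^p$. With $b(\eta)=\log(1+e^\eta)$, its criterion is
\[
M(\theta)=\sum_{i=1}^n\big\{y_i\theta^\top x_i-b(\theta^\top x_i)\big\},
\qquad
D^jM(\theta)=-\sum_{i=1}^nb^{(j)}(\theta^\top x_i)\,x_i^{\otimes j}\quad(j\ge2).
\]
The site selects an expansion point $\widetilde\theta$, typically its local estimator. The \emph{summary of order $r$ and mesh $h$} consists of $\widetilde\theta$ and $n^{-1/2}D^jM(\widetilde\theta)$ for $j=1,\ldots,r$, with every entry rounded to the nearest multiple of $h$. The factor $n^{-1/2}$ puts the sampling fluctuation of an entry on the unit scale. The cubic procedure of \cite{zhang} uses $r=4$, and the quadratic procedure that it extends uses $r=3$.

\subsection{Weighted moment tensors}

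For $a\subseteq[p]$ let $x^a=\prod_{l\in a}x_l$, and let $x^{[j]}=(x^a)_{|a|=j}$. Let $X$ be the matrix with rows $x_i$. Given weights $c_1,\ldots,c_n$, define
\[
T=\frac1{\sqrt n}\sum_{i=1}^nc_i\,x_i^{[r]}\in\R^m,\qquad m=\binom pr .
\]
This retains the entries of a moment tensor whose indices are distinct, which are all but a fraction $O(1/p)$ of them. For $\Delta>0$ we write $T_\Delta=T+\sqrt\Delta\,Z$, where $Z$ is an independent standard Gaussian vector.

\subsection{Reconstruction}

A summary does not determine the order of the records, so we allow the attacker to submit a list. An \emph{attack} is a possibly randomized rule that outputs a list $\mathcal L$ of at most $e^{o(p)}$ unit vectors. Its running time is unrestricted, and its \emph{score} is
\[
\mathcal S=\E\Big[\avg_i\,\max_{u\in\mathcal L}\frac{|\langle u,x_i\rangle|}{\sqrt p}\Big].
\]
For standard Gaussian records, $\mathcal S\le1$. A score near one means that almost every record is close, up to sign, to $\sqrt p$ times a listed vector. A score tending to zero is what an attacker achieves without seeing any data.

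\section{Statistical Theory}
\label{sec:theory}

\subsection{The threshold for moment tensors}

All limits are taken as $p\to\infty$, under the following conditions.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=*]
\item The order $r\ge3$ is fixed, and $n/n_*\to\nu\in(0,\infty)$.
\item The records $x_1,\ldots,x_n$ are independent $N(0,I_p)$ vectors.
\item The weights are deterministic, and for fixed constants $\kappa$ and $L$,
\[
\avg_ic_i^2=1,\qquad\max_ic_i^2\le\kappa,\qquad\avg_i\log c_i^2\ge-L .
\]
\end{enumerate}

We call the weights \emph{balanced} if C3 holds with $\kappa\le1+\epsilon_r$ and $L\le\epsilon_r$, where $\epsilon_r=1/(52r)$. Weights equal to $\pm1$ are balanced. Set $\nu_0=1$ for balanced weights and $\nu_0=\kappa$ otherwise.

\begin{theorem}[No reconstruction above the threshold]
\label{thm:nothing}
Suppose C1--C3 hold with $\nu>\nu_0$, and fix any $\Delta>0$. Then
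\begin{equation}
\label{eq:capacity}
I(X;T_\Delta)=\frac m2\log\Big(1+\frac1\Delta\Big)-o(m),
\end{equation}
and yet every attack based on $T_\Delta$ and the weights has $\mathcal S\to0$. More generally, if the attack also sees a variable $W$ with $\limsup I(X;W\mid T_\Delta)/(np)\le\epsilon$, then
\[
\limsup\mathcal S\le\Big(\frac{4\epsilon}{1-\nu_0/\nu}\Big)^{1/4}.
\]
\end{theorem}

The last bound does not depend on $\Delta$. For comparison, the standard inequality $\E|\E[X\mid W]|^2\le2I(X;W)$ gives only $\mathcal S^2\le\nu^{-1}\log(1+1/\Delta)+o(1)$. That bound never vanishes under C1, and it is vacuous at high precision.

\begin{theorem}[Reconstruction below the threshold]
\label{thm:all}
Suppose C1--C3 hold with $\nu<1$. For every $\epsilon>0$ there are a constant $\Delta'>0$ and an attack with the following property. The attack does not use the weights and outputs $n$ vectors. Given any random array $\widetilde T$ with $P(|\widetilde T-T|^2\le\Delta'm)\to1$, it achieves $\liminf\mathcal S\ge1-\epsilon$.
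\end{theorem}

The error $\widetilde T-T$ may depend on the records in any way. Table~\ref{tab:summary} summarizes the two theorems.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Weights & $\nu<1$ & $1<\nu\le\kappa$ & $\nu>\kappa$\\
\midrule
Balanced & $\ge1-\epsilon$ & $0$ & $0$\\
General & $\ge1-\epsilon$ & not determined & $0$\\
\bottomrule
\end{tabular}
\caption{Best limiting score at a sufficiently high fixed precision, under C1--C3.}
\label{tab:summary}
\end{table}

\subsection{The threshold for logistic summaries}

Let $\tau=|\theta^*|$ be fixed, with $\tau>0$ if $r$ is odd. For $g\sim N(0,1)$, define
\[
\kappa_r(\tau)=\frac{\sup_\eta b^{(r)}(\eta)^2}{\E\,b^{(r)}(\tau g)^2}.
\]

\begin{cor}[Rounded logistic summaries]
\label{cor:logistic}
Suppose C1 and C2 hold and $|\widetilde\theta-\theta^*|\to0$ in probability. Consider attacks that know $\tau$ and see the summary of order $r$ and mesh $h$.
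\begin{enumerate}[label=(\alph*)]
\item If $\nu<1$, then for every $\epsilon>0$ and every sufficiently small fixed $h$, some attack has $\liminf\mathcal S\ge1-\epsilon$.
\item If $\nu>\kappa_r(\tau)$, then for every fixed $h>0$, every attack has $\mathcal S\to0$.
\item For even $r$ there is $\tau_r>0$ such that, when $\tau\le\tau_r$, the conclusion of (b) holds for all $\nu>1$.
\end{enumerate}
\end{cor}

The local maximum likelihood estimator is consistent in this regime \cite{heshao}, so it may serve as $\widetilde\theta$. To see the effect of one additional derivative, let $n\sim\nu p^3/24$ with $\nu<1$. The third-order summary can be written in $O(p^3\log p)=o(np)$ bits with high probability, and so it permits only a vanishing score. The fourth-order summary of the same site, at a fine enough mesh, exposes almost every record.

\subsection{Adding one covariate}
\label{subsec:cavity}

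Both theorems follow from one inequality. Fix $\Delta>0$. For $k\le p$ and $s\in[0,\infty)^n$, let $\cO(k,s)$ consist of the observations
\[
T_a+\sqrt\Delta\,Z_a\quad(a\subseteq[k],\ |a|=r),
\qquad
\sqrt{s_i}\,x_{il}+z_{il}\quad(i\le n,\ l\le k),
\]
with independent standard Gaussian noises. Thus we see the tensor on the first $k$ covariates, together with side information of strength $s_i$ on record $i$. Define
\[
G(k,s)=I(X;\cO(k,s)),\quad
v_i(k,s)=\E\Var(x_{i1}\mid\cO(k,s)),\quad
\sigma^2(v)=\avg_ic_i^2\{1-(1-v_i)^{r-1}\}.
\]
Let $\delta=p^{-1/4}$. We call a sequence of pairs $(k,s)$ \emph{regular} if $k<p$, the ratio $k/p$ is bounded away from zero, $\max_is_i$ is bounded, and
\[
\sum_i\{v_i(k,s)-v_i(k,s+\delta\1)\}=o(n).
\]

\begin{prop}[Information in one covariate]
\label{prop:cavity}
Under C1--C3, along every regular sequence,
\[
G(k+1,s)-G(k,s)\ge\frac d2\log\Big(1+\frac{\sigma^2(v^+)}\Delta\Big)-\frac12\sum_i\log v_i^+-o(n),
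\]
where $d=\binom k{r-1}$ and $v_i^+=v_i(k+1,s)$.
\end{prop}

The $d$ new tensor entries are linear in the new column, with coefficients that are monomials in the old columns. We show that the unknown part of these coefficients acts as white noise of variance $\sigma^2$. Above the threshold, the proposition yields a lower bound on $G$ whose slope at $s=0$ is as large as possible. Side information is then as valuable as it would be without the tensor, so the tensor cannot have helped to estimate $X$. Below the threshold, any substantial residual uncertainty would make $G$ exceed the information that $np$ unknowns can supply.

\section{Conclusion}
\label{sec:conclusion}

For Gaussian records with balanced weights, a moment tensor of fixed high precision exposes almost all records when its number of entries exceeds $np$ by a fixed factor. When that number falls short of $np$ by a fixed factor, it gives no appreciable correlation with all but a vanishing fraction of them. The comparison that governs reconstruction is therefore between the number of entries and $np$, and there is no intermediate range of sample-size ratios with partial recovery.

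The scope of these statements should be kept in mind. Theorem~\ref{thm:nothing} treats every fixed precision, but not exact real numbers. It does not exclude membership tests by an attacker who already holds a record, or the exposure of $o(n)$ records. The attack of Theorem~\ref{thm:all} is not efficient. Finally, the proofs use Gaussian covariates, and the exact threshold for strongly unequal weights remains open.

\appendix

\section{Proofs of the Reconstruction Results}

\subsection{Conventions and background results}

A sequence of random variables is \emph{tame} if each of its moments is bounded. A random array $V$ is \emph{negligible} if $|V|/\sqrt n$ is tame and tends to zero in probability. A tame variable that tends to zero in probability does so in every $L^q$, and this persists after multiplication by tame variables. Conditional expectation preserves both properties. We use these facts without comment. A \emph{replica} given a $\sigma$-field is a conditionally independent copy of the records, and is marked by a prime. Differential entropy is denoted by $\ent$.

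We use the following published results.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item \emph{I-MMSE} \cite{gsv}. If $\E|V|^2<\infty$ and $W_u=\sqrt u\,V+Z$, then
$\frac d{du}I(V;W_u)=\frac12\E|V-\E[V\mid W_u]|^2$. The same holds conditionally. In particular, $I(V;W_u)\le\frac u2\tr\Cov V$.
\item \emph{Hypercontractivity} \cite[Chapters 5--6]{janson}. A polynomial $P$ of degree $j$ in Gaussian variables satisfies $\|P\|_{L^q}\le C_{j,q}\|P\|_{L^2}$ and $\E\exp(c_j|P/\|P\|_{L^2}|^{2/j})\le C_j$, with $c_j>0$.
\item \emph{Maurey--Pisier} \cite[Theorem 2.2]{pisier}. If $f$ is a smooth vector-valued map, $\Psi$ is convex, and $g,g'$ are independent standard Gaussian vectors, then $\E\Psi(f(g)-\E f(g))\le\E\Psi(\frac\pi2Df(g)g')$.
\item \emph{Sample covariances} \cite{tikh}. Let $\xi_1,\ldots,\xi_N$ be i.i.d.\ centered isotropic vectors in $\R^d$, with $N\ge2d$ and $\E\langle\xi_1,u\rangle^8\le B$ for all unit $u$. Then $\|\sum_i\xi_i\xi_i^\top\|\le C_B(N+\max_i|\xi_i|^2)$ with probability at least $1-1/d$.
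\item \emph{Hoffmann-J\o rgensen} \cite[Proposition 6.8]{lt}. For independent positive semidefinite matrices $A_i$, we have $\E\|\sum A_i\|^q\le C_q(t^q+\E\max\|A_i\|^q)$ whenever $P(\|\sum A_i\|>t)\le c_q$, where $c_q>0$.
\end{enumerate}

When we work with a subset of the columns, $x_i$ and $X$ denote the corresponding restrictions. Put
\[
\varphi(x)=n^{-1/2}x^{[r-1]},\qquad\psi(x)=p^{-(r-2)/2}x^{[r-2]},\qquad\varphi_i=\varphi(x_i),\qquad\psi_i=\psi(x_i).
\]
Let $\Phi_0$ have rows $\varphi_i$, and let $\Phi$ have rows $c_i\varphi_i$. Standard Gaussian bounds show that $\max_i|x_i|/\sqrt p$ and $\|X\|/\sqrt n$ are tame. Hence so are $\max_i|\varphi_i|$ and $\max_i|\psi_i|$.

The vectors $x_i^{[r-1]}$ are centered and isotropic in dimension $O(n)$. By (R2), we may apply (R4) to them after adding $O(n)$ further samples. This gives a constant $K_0$ with $P(\|\Phi_0\|\le K_0)\to1$, and (R5) then shows that $\|\Phi_0\|$ and $\|\Phi\|$ are tame.

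Each $v_i(k,s)$ is nonincreasing in $k$ and in every coordinate of $s$. Moreover,
\begin{equation}
\label{eq:basic}
\partial_{s_i}G(k,s)=\frac k2v_i(k,s),\qquad\frac1{s_i+C}\le v_i(k,s)\le1,
\end{equation}
where $C$ depends on $\Delta$ but not on $s$. The identity follows from (R1) and the exchangeability of the columns. For the lower bound, reveal every entry of $X$ except $x_{i1}$. Its posterior is then Gaussian with precision at most $1+s_i+\kappa|\varphi_i|^2/\Delta$, and Jensen's inequality applies. Finally, $0\le G(k+1,s)-G(k,s)=O(n)$ for bounded $s$, by (R1).

The next lemma is a form of the Stein kernel method \cite{lnp}.

\begin{lem}[Gaussian scale mixtures]
\label{lem:stein}
Suppose that, given a hidden variable $H$, the triple $(U,t_0,Z_1)$ is jointly Gaussian and centered, and that its unconditional second moments are finite. Let $Z_1\sim N(0,\frac12I_D)$ be independent of $(H,t_0)$, and put $t=t_0+Z_1$.
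\begin{enumerate}[label=(\alph*)]
\item $\E|\E[U\mid t]|^2\le2\,\E\big|\E[\Cov(U,t\mid H)\mid t_0]\big|^2$.
\item If $\Sigma\succeq\frac12I$ is deterministic and $e^2=\E|\E[\Cov(t\mid H)\mid t_0]-\Sigma|^2$, then
\[
\ent(t)\ge\ent(N(0,\Sigma))-e\sqrt D .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We allow $Z_1$ to have a general variance $\lambda$. For a smooth compactly supported vector field $w$, let $Pw(y)=\E w(y+Z_1)$. Bessel's inequality gives $|\nabla Pw|^2\le P|w|^2/\lambda$. Gaussian integration by parts given $H$ yields
\begin{equation}
\label{eq:ibp}
\E\langle U,w(t)\rangle=\E\langle\Cov(U,t\mid H),\nabla w(t)\rangle
=\E\big\langle\E[\Cov(U,t\mid H)\mid t_0],\nabla Pw(t_0)\big\rangle .
\end{equation}
Part (a) follows by duality.

For (b), let $\Sigma_\lambda=\Sigma+(\lambda-\frac12)I$, and let $\zeta$ be minus the gradient of the log-density of $t$, evaluated at $t$. Then $\E\langle\Sigma_\lambda\zeta,w(t)\rangle=\E\langle\Sigma_\lambda,\nabla Pw(t_0)\rangle$. Subtracting this from \eqref{eq:ibp} with $U=t$ gives $\E|t-\Sigma_\lambda\zeta|^2\le e^2/\lambda$. Since $\E|\zeta|^2\le D/\lambda$ and $\Sigma_\lambda\succeq\lambda I$,
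\[
\E|\zeta|^2-\tr\Sigma_\lambda^{-1}=\E\langle\zeta,\zeta-\Sigma_\lambda^{-1}t\rangle\le e\sqrt D/\lambda^2 .
\]
By de Bruijn's identity, the left side is twice the $\lambda$-derivative of $\ent(t)-\ent(N(0,\Sigma_\lambda))$. This difference tends to zero as $\lambda\to\infty$. Integrating over $\lambda\ge\frac12$ proves (b).
\end{proof}

\begin{lem}[Pinning, cf.\ \cite{eam}]
\label{lem:pin}
Let $V=V(X)$ satisfy $\E|V|^2=O(n)$, and let $\cO$ and $t$ be observations with $I(X;t\mid\cO)=O(n)$. Put $W_u=\sqrt u\,V+Z$ with fresh noise. For some $u\le\sqrt p$,
\[
\E\big|\E[V\mid\cO,W_u,t]-\E[V\mid\cO,W_u]\big|^2=O(n/\sqrt p).
\]
\end{lem}

\begin{proof}
By (R1), the integral of the left side over $u\in[0,\sqrt p]$ is twice
\[
I(V;W_{\sqrt p}\mid\cO)-I(V;W_{\sqrt p}\mid\cO,t)=I(t;W_{\sqrt p}\mid\cO)\le I(t;X\mid\cO).\qedhere
\]
\end{proof}

\subsection{Stability of the posterior at regular points}
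\label{subsec:stable}

Until the end of Section~\ref{subsec:cavityproof}, fix a regular sequence $(k,s)$. Let $X$ consist of the first $k$ columns, and write $\cO=\cO(k,s)$, $v_i=v_i(k,s)$ and $\mu_i=\E[x_i\mid\cO]$. An additional observation $W$ is \emph{light} if $I(X;W\mid\cO)=O(n\sqrt p)$.

\begin{lem}
\label{lem:stable}
Let $W$ be light and $\cH=(\cO,W)$. Let $f(x)$ be $p^{-j/2}x^{[j]}$ for a fixed $j\ge1$, or any deterministic subset of its coordinates.
\begin{enumerate}[label=(\alph*)]
\item $\E|\E[X\mid\cH]-\E[X\mid\cO]|^2=o(np)$, and $\E\avg_i\big||\mu_i|^2/k-(1-v_i)\big|\to0$.
\item The array $(\E[f(x_i)\mid\cH]-f(\mu_i))_i$ is negligible.
\item Let $\bar f_i$ be $\cH$-measurable, with $\max_i|\bar f_i|$ tame and $(\bar f_i-f(\mu_i))_i$ negligible. For a replica given $\cH$,
\[
\E\avg_i\max_{i'}\big|\langle f(x_i)-\bar f_i,\ f(x'_{i'})-\bar f_{i'}\rangle\big|\to0 .
\]
\end{enumerate}
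\end{lem}

\begin{proof}
\emph{Concentration.} Let $Y_i=\sqrt\delta\,x_i+z_i'$ with fresh noise. For $J\subseteq[n]$, the pair $(\cO,Y_J)$ has mutual information $G_J=G(k,s+\delta\1_J)$ with $X$. After rescaling, this pair has the form $o=\Lambda_J(X)+Z_J$ with $Z_J$ standard Gaussian. Its information density $\log\{p(o\mid X)/p(o)\}$ is
\[
\iota_J=R_J^2-\tfrac12|Z_J|^2,\qquad R_J^2=-\log\E_{X^\circ}\exp\big(-\tfrac12|o-\Lambda_J(X^\circ)|^2\big),
\]
where $X^\circ$ is drawn from the prior. We claim that
\begin{equation}
\label{eq:conc}
\E\max_J|\iota_J-G_J|=O(n\sqrt p).
\end{equation}
The gradient of $R_J^2$ in $o$ is the posterior mean of $o-\Lambda_J(X^\circ)$. Also, $R_J^2$ equals the posterior mean of $\frac12|o-\Lambda_J(X^\circ)|^2$ plus the relative entropy of the posterior with respect to the prior. Hence $|\nabla_oR_J|\le1$.

The derivative of $T$ in $X$ has operator norm at most $r\|\Phi\|$. Therefore, as a function of all the Gaussian variables, each $R_J$ has gradient bounded by the same tame variable $C(1+\|\Phi\|)$. Apply (R3) with $\Psi(y)=\max_Jy_J^2$, a maximum over $2^n$ coordinates, to get $\E\max_J(R_J-\E R_J)^2=O(n)$. Furthermore, $\E R_J^2=O(np)$ and $\E\max_J\big||Z_J|^2-\E|Z_J|^2\big|=O(n\sqrt p)$. These three bounds give \eqref{eq:conc}.

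\emph{Part (a).} Let $w_i=v_i(k,s+\delta\1)$, let $\hat v_i=k^{-1}\tr\Cov(x_i\mid\cH)$, and consider the random set $J=\{i:\hat v_i<w_i\}$. The chain rule and (R1) give
\[
I(X;\cH,Y_J)\le G(k,s)+O(n\sqrt p)+\frac{\delta k}2\,\E\sum_{i\in J}\hat v_i .
\]
For each value of $(\cH,Y_J)$, the function $e^{\iota_J}$ integrates to one against the prior of $X$. The Donsker--Varadhan inequality, \eqref{eq:conc} and \eqref{eq:basic} therefore give
\[
I(X;\cH,Y_J)\ge\E\iota_J\ge\E G_J-O(n\sqrt p)\ge G(k,s)+\frac{\delta k}2\,\E\sum_{i\in J}w_i-O(n\sqrt p).
\]
Thus $\E\sum_i(w_i-\hat v_i)_+=o(n)$. By regularity, $\sum_i(v_i-\E\hat v_i)=o(n)$, which is the first assertion. When $W$ is trivial we have $\E\hat v_i=v_i$, and the same bound gives $\E\sum_i|\hat v_i-v_i|=o(n)$. The second assertion follows, because in that case $|\mu_i|^2/k+\hat v_i=\E[|x_i|^2/k\mid\cO]$, which tends to one in $L^1$.

\emph{Parts (b) and (c).} We first show that (b), for a given $f$ and all light $W$, implies (c) for that $f$. Enlarge $\cH$ to $\cH'$ by revealing the replica and, for each $i$, a maximizing index $i'$ and the sign of the inner product. This adds at most $n\log(2n)$ to the information, so the enlargement is light. The expectation in (c) is at most
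\[
\E\Big[\max_{i'}|f(x'_{i'})-\bar f_{i'}|\ \avg_i\big|\E[f(x_i)\mid\cH']-\bar f_i\big|\Big],
\]
which tends to zero by (b).

For $j=1$, part (b) is contained in (a), so (c) holds for $j=1$. For general $j$, write
\[
x_i^{\otimes j}-\mu_i^{\otimes j}=\sum_{l=0}^{j-1}\mu_i^{\otimes l}\otimes(x_i-\mu_i)\otimes x_i^{\otimes(j-1-l)} .
\]
The conditional mean of the $l$th term has squared norm
\[
\E\big[\,|\mu_i|^{2l}\langle x_i-\mu_i,x_i'-\mu_i\rangle\langle x_i,x_i'\rangle^{j-1-l}\bigm|\cH\big].
\]
Its expected average over $i$ is $o(p^j)$, by (c) for $j=1$. Since $x^{[j]}$ is a subset of the coordinates of $x^{\otimes j}$, this proves (b), and with it (c).
\end{proof}

\subsection{Isotropy of the posterior covariance}

Let $\cO^+$ be defined like $\cO(k+1,s)$, except that the noise variance is halved in all observations involving column $k+1$. Then $\cO^+$ is a light enlargement of $\cO$.

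\begin{lem}
\label{lem:iso}
With monomials taken in the first $k$ columns, let $B=\sum_ic_i^2\Cov(\varphi_i\mid\cO^+)$. Then $B-\sigma^2(v)I_d$ is negligible.
\end{lem}

\begin{proof}
The norm $\|B\|$ is tame, since $0\preceq B\preceq\E[\Phi^\top\Phi\mid\cO^+]$.

\emph{Step 1: reduction of the off-diagonal entries.} If $a\ne a'$ index two monomials, some column $l$ belongs to $a$ and not to $a'$. Fix $l\le k$, call this column $\xi$, and let $X^-$ consist of the other $k$ columns in $[k+1]$. In Steps 1--4, $\varphi_i$ and $\psi_i$ are taken in the columns $[k]\setminus\{l\}$. The block of $B$ with $l\in a\setminus a'$ is $(p^{r-2}/n)^{1/2}$ times
\begin{equation}
\label{eq:block}
\E\Big[\sum_ic_i^2(\xi_i\psi_i-g_i)\otimes\varphi_i\Bigm|\cO^+\Big],\qquad g_i=\E[\xi_i\psi_i\mid\cO^+].
\end{equation}
The $k$ blocks are identically distributed up to relabeling, and $kp^{r-2}/n=O(1)$. It therefore suffices to show that \eqref{eq:block} is negligible.

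\emph{Step 2: removing the column.} After rescaling, the observations in $\cO^+$ that involve $\xi$ have the form $t=F^\top\xi+Z$ with $Z$ standard Gaussian. Here $F=F(X^-)$ has $O(n)$ columns and tame operator norm. Let $\cO^-$ be the remaining observations. Split $Z=Z_0+Z_1$ into independent halves of covariance $\frac12I$, and put $t_0=F^\top\xi+Z_0$.

Apply Lemma~\ref{lem:pin} to $\cO^-$, $t_0$ and $V^l=((\psi_i)_i,(\varphi_i)_i,F,F^\top F)$. Call the resulting observation $W^l$, and let $\cG=(\cO^-,W^l)$. Then $(\xi,Z_0,Z_1)$ is independent of $(X^-,\cG)$. Bars will denote conditional means given $\cG$, and tildes the deviations from them. By the choice of $W^l$,
\begin{equation}
\label{eq:pinned}
\E[V^l\mid\cG,t_0]-\bar V^l\quad\text{is negligible.}
\end{equation}
For functions of the records, conditioning on $(\cG,t_0)$ is the same as conditioning on $(\cO^+,W^l,t_0)$, a light enlargement of $\cO$. By \eqref{eq:pinned} and Lemma~\ref{lem:stable}(b), the arrays $(\bar\psi_i-\psi(\mu_i))_i$ and $(\bar\varphi_i-\varphi(\mu_i))_i$ are negligible. Lemma~\ref{lem:stable}(c) thus applies to $\tilde\psi_i$ and $\tilde\varphi_i$.

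We also need to know that $W^l$ does not change the posterior mean of the particular column $\xi$. Form $V$ in the same way as $V^l$, but without omitting the monomials that contain $l$. Then $\E|V|^2=O(n)$, and every $V^l$ is a subarray of $V$. By symmetry, one value of $u$ serves for all $l$. We may therefore take every $W^l$ to be a subarray of a single light observation $W=\sqrt u\,V+Z'$. Symmetry and Lemma~\ref{lem:stable}(a) give
\begin{equation}
\label{eq:column}
\E\big|\E[\xi\mid\cG,t]-\E[\xi\mid\cO^+]\big|^2\le k^{-1}\E\big|\E[X\mid\cO^+,W]-\E[X\mid\cO]\big|^2=o(n).
\end{equation}

\emph{Step 3: linearization.} Define
\[
A=\bar F\,\big(\E[F^\top F\mid\cG]+I\big)^{-1},\qquad N=F-A(F^\top F+I).
\]
Since $\E[F^\top F\mid\cG]\succeq\bar F^\top\bar F$, we have $\|A\|\le1$, and so $\|N\|$ is tame. Also $\bar N=0$, so $\E[N\mid\cG,t_0]$ is negligible by \eqref{eq:pinned}. Now $N$ is the covariance of $\xi-At$ with $t$ given $(X^-,\cG)$. Lemma~\ref{lem:stein}(a), applied given $\cG$, and \eqref{eq:column} show that $\E[\xi\mid\cO^+]-At$ is negligible.

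The array $(g_i-\E[\xi_i\mid\cO^+]\psi(\mu_i))_i$ is negligible as well. Indeed, its squared norm is the conditional mean of $\sum_i\xi_i\xi_i'\langle\psi_i-\psi(\mu_i),\psi_i'-\psi(\mu_i)\rangle$ for a replica given $\cO^+$, and Lemma~\ref{lem:stable}(c) applies. We may replace $\psi(\mu_i)$ by $\bar\psi_i$, by the Cauchy--Schwarz inequality and the tameness of $\avg_i\xi_i^4$. Consequently $(g_i-(At)_i\bar\psi_i)_i$ is negligible. Since $|\sum_iy_i\otimes\varphi_i|\le\|\Phi_0\|\,|(y_i)_i|$ for any array $(y_i)_i$, it remains to show that $\E[U\mid\cG,t]$ is negligible, where
\[
U=\sum_ic_i^2\big(\xi_i\psi_i-(At)_i\bar\psi_i\big)\otimes\varphi_i .
\]

\emph{Step 4: integration by parts.} Given $(X^-,\cG)$, the array $U$ is linear in $(\xi,Z)$. Writing $F_i$ and $N_i$ for rows, its covariance with $t$ is
\[
\sum_ic_i^2\,\tilde\psi_i\otimes\varphi_i\otimes F_i
+\sum_ic_i^2\,\bar\psi_i\otimes\tilde\varphi_i\otimes N_i
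+\sum_ic_i^2\,\bar\psi_i\otimes\bar\varphi_i\otimes N_i .
\]
By Lemma~\ref{lem:stein}(a), it suffices to show that the conditional mean of each sum given $(\cG,t_0)$ has expected squared norm $o(n)$. For the third sum this is immediate, since the norm is at most $\kappa\|\bar\Phi_0\|\max_i|\bar\psi_i|\,|\E[N\mid\cG,t_0]|$.

For the other two, we express the squared norm through a replica given $(\cG,t_0)$. The first sum contributes at most
\[
\kappa^2\,\E\sum_{i,j}|\langle\tilde\psi_i,\tilde\psi_j'\rangle\langle\varphi_i,\varphi_j'\rangle\langle F_i,F_j'\rangle|
\le\kappa^2\,\E\Big[\|\Phi_0\|\|\Phi_0'\|\|F\|\|F'\|\sum_i\max_j|\langle\tilde\psi_i,\tilde\psi_j'\rangle|\Big],
\]
which is $o(n)$ by Lemma~\ref{lem:stable}(c). By H\"older's inequality, the second contributes at most
\[
\kappa^2\Big(\E\sum_{i,j}\langle\bar\psi_i,\bar\psi_j\rangle^4\Big)^{1/4}
\Big(\E\sum_{i,j}\langle\tilde\varphi_i,\tilde\varphi_j'\rangle^4\Big)^{1/4}
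\Big(\E|NN'^\top|^2\Big)^{1/2}.
\]
The last expectation is $O(n)$. The middle one is at most
\[
\E\Big[\|\tilde\Phi_0\|^2\|\tilde\Phi_0'\|^2\sum_i\max_j\langle\tilde\varphi_i,\tilde\varphi_j'\rangle^2\Big]=o(n).
\]
For the first, two applications of Jensen's inequality and (R2) give
\[
\E\sum_{i,j}\langle\bar\psi_i,\bar\psi_j\rangle^4
\le\E\Big|\E\Big[\sum_i\psi_i^{\otimes4}\Bigm|\cG\Big]\Big|^2
\le\E\sum_{i,j}\langle\psi_i,\psi_j\rangle^4
=O(n+n^2p^{-2(r-2)}),
\]
which is $O(n)$ because $r\ge3$. The product is $o(n)$, so the off-diagonal part of $B$ is negligible.

\emph{Step 5: the diagonal.} Add to $\cO$ the remaining $O(p^{r-1})$ coordinates of the symmetric tensor $n^{-1/2}\sum_ic_ix_i^{\otimes r}$ on $\R^k$, with Gaussian noise chosen to make the total noise isotropic among symmetric tensors. These coordinates have polynomially bounded second moments. They carry information $O(n\log p)$ and are light.

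Let $M^\circ$, with rows $\mu_i^\circ$, be the posterior mean of $X$ in this enlarged experiment. The experiment is equivariant under orthogonal transformations of $\R^k$. Hence $M^\circ$ has the same law as $M^\circ Q$ for an independent Haar orthogonal matrix $Q$. By Lemma~\ref{lem:stable}(a,b), and because $\avg_ic_i^2(x_i^a)^2\to1$ in $L^2$,
\[
\frac1d\sum_a\E\Big|B_{aa}-1+\avg_ic_i^2\big((\mu_i^\circ)^a\big)^2\Big|\to0 .
\]

Fix $a$ and replace $M^\circ$ by $M^\circ Q$. Gram--Schmidt couples the $r-1$ columns $Q_l$, $l\in a$, with independent $N(0,I/k)$ vectors $\gamma_l$ so that $|Q_l-\gamma_l|\to0$ in probability. Since $\|M^\circ\|^2/n$ is tame, $\avg_i\langle\mu_i^\circ,Q_l-\gamma_l\rangle^2\to0$. Each $\langle\mu_i^\circ,Q_l\rangle$ and $\langle\mu_i^\circ,\gamma_l\rangle$ is tame, so we may replace $Q_l$ by $\gamma_l$.

Given $M^\circ$, the variable $\avg_ic_i^2\prod_{l\in a}\langle\mu_i^\circ,\gamma_l\rangle^2$ has mean $\avg_ic_i^2(|\mu_i^\circ|^2/k)^{r-1}$. Its variance is at most a tame multiple of
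\[
\frac1{n^2k^2}\sum_{i,j}\langle\mu_i^\circ,\mu_j^\circ\rangle^2\le\frac{\|M^\circ\|^4}{n^2k},
\]
which tends to zero. By Lemma~\ref{lem:stable}(a), the mean is $1-\sigma^2(v)+o_P(1)$. Thus $d^{-1}\sum_a\E|B_{aa}-\sigma^2(v)|\to0$. Since $\|B\|$ is tame, this completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cavity}}
\label{subsec:cavityproof}

Now let $\xi$ be column $k+1$. After rescaling, the observations that extend $\cO$ to $\cO(k+1,s)$ are
\[
t=F^\top\xi+Z,\qquad F=\big[\,\Phi/\sqrt\Delta,\ \operatorname{diag}(\sqrt{s_i})\,\big],
\]
and $G(k+1,s)-G(k,s)=\ent(t\mid\cO)-\ent(Z)$. Split the noise as before, so that $\cO^+=(\cO,t_0)$. Put
\[
\bar F=\E[F\mid\cO],\qquad\Omega=\operatorname{diag}\big((1+\sigma^2(v)/\Delta)I_d,\ I_n\big),\qquad\Sigma=\bar F^\top\bar F+\Omega .
\]
By Lemma~\ref{lem:stable}(b), $\E[F\mid\cO^+]-\bar F$ is negligible. Together with Lemma~\ref{lem:iso}, this shows that $\E[F^\top F+I\mid\cO^+]-\Sigma$ is negligible. Lemma~\ref{lem:stein}(b), applied given $\cO$, yields
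\[
G(k+1,s)-G(k,s)\ge\tfrac12\E\log\det\Sigma-o(n).
\]
Let $\Pi=(I+\bar F\Omega^{-1}\bar F^\top)^{-1}=I-\bar F\Sigma^{-1}\bar F^\top$. The inequalities of Hadamard and Jensen give
\[
\E\log\det\Sigma=\log\det\Omega-\E\log\det\Pi\ge d\log\Big(1+\frac{\sigma^2(v)}\Delta\Big)-\sum_i\log\E\Pi_{ii}.
\]

It remains to identify $\E\Pi_{ii}$. Since $\|\bar F\Sigma^{-1}\|\le1$, Lemma~\ref{lem:stein}(a) shows that $\E[\xi\mid\cO,t]-\bar F\Sigma^{-1}t$ is negligible. We also have
\[
1-\E\Pi_{ii}=\E[\xi_i(\bar F\Sigma^{-1}t)_i],\qquad1-v_i^+=\E\big[\xi_i\,\E[\xi_i\mid\cO,t]\big].
\]
Hence $\sum_i|\E\Pi_{ii}-v_i^+|=o(n)$. The $v_i^+$ are bounded away from zero by \eqref{eq:basic}, so $\sum_i\log\E\Pi_{ii}\le\sum_i\log v_i^++o(n)$. Finally, $\sigma^2(v)\ge\sigma^2(v^+)$. \qed

\subsection{Proof of Theorem~\ref{thm:nothing}}

We begin with the elementary inequality that determines the threshold.

\begin{lem}
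\label{lem:weights}
For every $v\in(0,1]^n$,
\[
\log\sigma^2(v)\ge\nu_0\avg_i\Big\{\log v_i+\frac{r-1}r(1-v_i)\Big\}.
\]
\end{lem}

\begin{proof}
Let $q_i=1-v_i$ and $u_i=1-q_i^{r-1}$. We have
\[
\log u_i-\log v_i-\frac{r-1}rq_i=\log(1+q_i+\cdots+q_i^{r-2})-\frac{r-1}rq_i\ge4\epsilon_rq_i .
\]
For $r=3$ this follows from $\log(1+q)\ge q\log2$ and $\log2-\frac23>\frac1{39}$. For $r\ge4$ it follows from $1+q+q^2\ge e^q$ on $[0,1]$.

For general weights, Jensen's inequality gives $\log\sigma^2(v)\ge\avg_ic_i^2\log u_i\ge\kappa\avg_i\log u_i$, which suffices.

For balanced weights, it suffices to show $\log\sigma^2(v)\ge\avg_i\log u_i-4\epsilon_r\avg_iq_i$. If $\avg_iq_i\ge\frac14$, this follows from $\log\sigma^2(v)\ge\avg_i\log(c_i^2u_i)$. Otherwise $y=\avg_iq_i^{r-1}\le\avg_iq_i<\frac14$, and
\[
\log\sigma^2(v)\ge\log\{1-(1+\epsilon_r)y\}\ge\log(1-y)-2\epsilon_ry\ge\avg_i\log u_i-2\epsilon_ry .\qedhere
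\]
\end{proof}

\emph{The comparison function.} Let $\alpha_k=\nu_0\binom kr/(nk)$. This sequence is nondecreasing, and $\alpha_p\to\alpha:=\nu_0/\nu<1$. Define
\begin{align*}
G_0(k,s)&=\frac12\binom kr\log\Big(1+\frac1\Delta\Big)+\frac{k(1-\alpha_k)}2\sum_i\log\Big(1+\frac{s_i}{1-\alpha_k}\Big),\\
E(k)&=\inf_{s\ge0}\{G(k,s)-G_0(k,s)\}.
\end{align*}
We will prove that
\begin{equation}
\label{eq:comparison}
E(p)\ge-o(np).
\end{equation}
The side information alone gives $G(k,s)\ge\frac k2\sum_i\log(1+s_i)$, which is at least the second term of $G_0$. Thus $E(k)\ge-Ck^r$. It therefore suffices to show, for each fixed $\epsilon_0>0$, that $E(k+1)\ge E(k)-o(n)$ uniformly over $\epsilon_0p\le k<p$. By taking the worst $k$ for each $p$, we need only treat an arbitrary sequence of such $k$.

\emph{The contact point.} By \eqref{eq:basic},
\[
\partial_{s_i}(G-G_0)(k+1,s)=\frac{k+1}2(v_i^+-w_i),\qquad w_i=\frac{1-\alpha_{k+1}}{1-\alpha_{k+1}+s_i}.
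\]
Here $v_i^+\ge1/(s_i+C)$, and $\alpha_{k+1}$ is bounded away from zero. The derivative is therefore positive once $s_i$ exceeds a constant $S$, and $E(k+1)$ is attained at some $s\in[0,S]^n$. Fix this $s$. Then $v_i^+=w_i$ for every $i$. This is stationarity when $s_i>0$, and when $s_i=0$ it follows from $1\ge v_i^+\ge w_i=1$.

\emph{Regularity.} On $[0,S+2]^n$, both $G$ and $G_0$ change by $O(n)$ between $k$ and $k+1$. Minimality and Taylor's theorem give, for every $s'$ in this box,
\begin{equation}
\label{eq:touch}
G(k,s')-G(k,s)\ge\frac k2\sum_i\{w_i(s_i'-s_i)-C(s_i'-s_i)^2\}-O(n).
\end{equation}
First lower by $\delta$ every coordinate with $s_i\ge\delta$. By \eqref{eq:basic} and monotonicity, the sum of $v_i(k,s)-w_i$ over these coordinates is at most $o(n)$. The remaining coordinates have $w_i\ge1-C\delta$. Hence $\sum_iv_i(k,s)\le\sum_iw_i+o(n)$.

Next take $s'=s+2\delta\1$. The left side of \eqref{eq:touch} is at most $\frac{\delta k}2\sum_i\{v_i(k,s)+v_i(k,s+\delta\1)\}$. It follows that $\sum_iv_i(k,s+\delta\1)\ge\sum_iw_i-o(n)$. So $(k,s)$ is regular.

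\emph{Comparison of increments.} Apply Proposition~\ref{prop:cavity}, the bound $1+\sigma^2/\Delta\ge\sigma^2(1+1/\Delta)$, and Lemma~\ref{lem:weights}. Since $\nu_0d/n=r\alpha_{k+1}$,
\begin{equation}
\label{eq:increment}
G(k+1,s)-G(k,s)\ge\frac d2\log\Big(1+\frac1\Delta\Big)+\frac12\sum_i\big\{(r\alpha_{k+1}-1)\log w_i+(r-1)\alpha_{k+1}(1-w_i)\big\}-o(n).
\end{equation}
To compute the increment of $G_0$, consider $y\log(1+s_ik/y)$ as a function of the two variables $k$ and $y$, along $y=k(1-\alpha_k)$. When $k$ increases by one, $y$ increases by $1-r\alpha_{k+1}$. At the new point, the partial derivatives in $k$ and $y$ are
\[
s_iw_i=(1-\alpha_{k+1})(1-w_i)\qquad\text{and}\qquad-\log w_i-(1-w_i),
\]
and the second derivatives are $O(1/k)$. Therefore $G_0(k+1,s)-G_0(k,s)$ equals the right side of \eqref{eq:increment} up to $o(n)$. Hence
\[
E(k+1)\ge G(k,s)-G_0(k,s)-o(n)\ge E(k)-o(n),
\]
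which proves \eqref{eq:comparison}.

\emph{Conclusion.} Each $T_a$ has variance one, so $G(p,0)\le\frac m2\log(1+1/\Delta)$. With \eqref{eq:comparison} at $s=0$, this proves \eqref{eq:capacity}. Now let $Y=\sqrt u\,X+Z'$ for a fixed $u>0$. By \eqref{eq:comparison} at $s=u\1$,
\[
I(X;Y\mid T_\Delta)=G(p,u\1)-G(p,0)\ge\frac{np}2\Big(u-\frac{u^2}{2(1-\alpha)}-o(1)\Big).
\]
Given an attack, let $W'$ consist of $W$, the attack's random choices and, for each record, the position and sign of its best match in the list. Then $I(X;W'\mid T_\Delta)\le(\epsilon+o(1))np$. With $\widehat X=\E[X\mid T_\Delta,W']$, (R1) gives
\[
\frac u2\big(np-\E|\widehat X|^2\big)\ge I(X;Y\mid T_\Delta,W')\ge I(X;Y\mid T_\Delta)-I(X;W'\mid T_\Delta).
\]
The signed best matches are unit vectors determined by $(T_\Delta,W')$. Therefore
\[
\mathcal S^2\le\frac{\E|\widehat X|^2}{np}\le\frac u{2(1-\alpha)}+\frac{2\epsilon}u+o(1).
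\]
Taking the infimum over $u$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Choose $\epsilon_1\in(0,\epsilon/2)$ with $(1-\epsilon_1)^{r-1}>\nu$. Let $k=\lfloor(1-\epsilon_1)p\rfloor$, $d=\binom k{r-1}$ and $\beta=d/n$. Let $X$ consist of the first $k$ columns, and let $\Xi$ consist of the other $\ell=p-k$ columns. We generate many candidates for $X$ and use the entries involving $\Xi$ to select one.

The parameters are chosen in the following order: a small $\eta>0$, then $\Delta$, and then $u$ and $\Delta'$. In this section, constants $C$ do not depend on these four parameters.

\emph{Step 1: recovery with weak side information.} We claim that $\Delta$ can be chosen so that, for every fixed $u\in(0,1]$,
\begin{equation}
\label{eq:weakside}
\limsup\avg_ic_i^2v_i(k,u\1)\le\eta .
\end{equation}
Given $X+\sqrt\Delta\,Z'$, each $T_a$ with $a\subseteq[k]$ has expected conditional variance $1-(1+\Delta)^{-r}\le r\Delta$. Revealing this noisy copy first and using (R1), we obtain for $u'\le1$
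\begin{equation}
\label{eq:upper}
G(k,u'\1)\le\frac{nk}2\log\Big(1+\frac1\Delta\Big)+Cnp .
\end{equation}

Suppose that \eqref{eq:weakside} fails along a subsequence. For every $k'$, the integral of $\avg_i\{v_i(k',u'\1)-v_i(k',(u'+\delta)\1)\}$ over $u'\in[u/2,u]$ is at most $\delta$. Hence there is $u'$ in this interval for which the integrand is at most $\sqrt\delta$ for all but $o(p)$ values of $k'<k$. Proposition~\ref{prop:cavity} applies uniformly to those values with $k'\ge\epsilon_0p$, for any fixed $\epsilon_0>0$. By monotonicity,
\[
\sigma^2(v(k'+1,u'\1))\ge\avg_ic_i^2v_i(k,u\1)\ge\eta .
\]
Summing over $k'$ and letting $\epsilon_0\to0$ gives $G(k,u'\1)\ge\frac12\binom kr\log(1+\eta/\Delta)-o(np)$. Since $\binom kr/(nk)$ has a limit greater than one, this contradicts \eqref{eq:upper} when $\Delta$ is small enough. The required $\Delta$ does not depend on $u$ or on the particular weights.

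\emph{Step 2: admissible candidates.} For a candidate $(\widehat X,\hat c)$, define $\widehat\Phi_0$ and $\widehat\Phi$ as before. Let $\widehat\Gamma=\widehat\Phi^\top\widehat\Phi$, and let $\Gamma=\Phi^\top\Phi$. Call the candidate \emph{admissible} if
\begin{gather*}
\|\widehat\Phi_0\|\le K_0,\qquad\max_{i,j}\big|\langle\hat x_i,\hat x_j\rangle/k-\1_{i=j}\big|\le\delta,\qquad\max_i\sum_l\hat x_{il}^4\le4k,\\
\Big||\widehat\Gamma|^2-d-\beta^2\sum_i\hat c_i^4\Big|\le\eta n .
\end{gather*}
Let $x$ and $\hat x$ be rows of matrices that satisfy the first line, and let $\chi$ be the cosine of their angle. In the expansion of $\langle x,\hat x\rangle^{r-1}$, the terms with a repeated index sum to $O(k^{r-2})$. Hence, uniformly,
\begin{equation}
\label{eq:kernel}
\langle\varphi(x),\varphi(\hat x)\rangle=\beta\chi^{r-1}+o(1).
\end{equation}
The true pair $(X,c)$ is admissible with probability tending to one. Only the last requirement needs comment. In $|\Gamma|^2=\sum_{i,j}c_i^2c_j^2\langle\varphi_i,\varphi_j\rangle^2$, the diagonal terms are handled by \eqref{eq:kernel}. The off-diagonal sum has mean $d-O(1)$, and it has variance $O(n)$ by (R2).

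\emph{Step 3: $\Gamma$ determines the records.} Let $\chi_{ij}$ be the cosine between $x_i$ and $\hat x_j$, and let $\chi_i=\max_j|\chi_{ij}|$. We claim that, with probability tending to one, every admissible candidate whose weights satisfy C3 obeys
\begin{equation}
\label{eq:identify}
\beta^2\sum_ic_i^4(1-\chi_i^{2r-4})\le|\Gamma-\widehat\Gamma|^2+C\eta n .
\end{equation}

Fix $y$ with $|y|^2\le2k$, and let $Y_i=\min\{\langle\varphi(y),\varphi_i\rangle^2,\zeta^2\}$ for a constant $\zeta>0$. Then $\E Y_i\le|\varphi(y)|^2/n$. By (R2), $\E Y_i^4\le Cn^{-4}$ and $\E\exp(C^{-1}pY_i^{1/(r-1)})\le C$. Since $r\ge3$, for any constant $K$ we can choose $\zeta$ so small that $\E e^{2\kappa KpY_i}\le C$. The inequality $e^z\le1+z+z^2e^z$ for $z\ge0$ then gives
\[
P\Big(\sum_ic_i^2Y_i>|\varphi(y)|^2+\eta\Big)\le\exp(-K\eta p+CK^2p^2/n).
\]
Choose $K$ large enough for a union bound over an $\eta\sqrt k$-net of the ball, of size $(C/\eta)^k$. When $\|\Phi_0\|\le K_0$, both $(\sum_ic_i^2Y_i)^{1/2}$ and $|\varphi(y)|$ are $C/\sqrt k$-Lipschitz in $y$. Thus, with probability tending to one, $\sum_ic_i^2Y_i\le|\varphi(y)|^2+C\eta$ for all $y$ in the ball.

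Apply this with $y=\hat x_j$, and let $\mathcal P$ be the set of pairs $(i,j)$ with $|\langle\varphi_i,\varphi(\hat x_j)\rangle|>\zeta$. By the operator norm bounds, each index lies in at most $C/\zeta^2$ such pairs. Using \eqref{eq:kernel},
\[
\langle\Gamma,\widehat\Gamma\rangle\le d+C\eta n+\frac{\beta^2}2\sum_{(i,j)\in\mathcal P}(c_i^4+\hat c_j^4)\chi_{ij}^{2r-2}.
\]
Any bounded number of rows of an admissible matrix are asymptotically orthogonal. Hence the sum of $\chi_{ij}^2$ over the pairs in $\mathcal P$ with a given $i$, or with a given $j$, is at most $1+o(1)$. The last sum in the display is therefore at most $\sum_ic_i^4\chi_i^{2r-4}+\sum_j\hat c_j^4+o(n)$. Combining this with the admissible values of $|\Gamma|^2$ and $|\widehat\Gamma|^2$ proves \eqref{eq:identify}.

\emph{Step 4: the attack.} Let $\mathcal N$ be a $p^{-r}$-net, in the maximum norm, of the set of weight vectors satisfying C3. It can be chosen within that set and of size $e^{O(n\log p)}$. Replacing $c$ by its nearest point in $\mathcal N$ changes $T$ by $o_P(1)$. After doubling $\Delta'$, we may assume $c\in\mathcal N$.

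A \emph{draw} is generated as follows. Choose $\hat c$ uniformly from $\mathcal N$. Form a simulated value of $\cO(k,u\1)$ whose tensor part is $\widetilde T_a+\sqrt\Delta\,Z_a$, $a\subseteq[k]$, and whose side information is pure noise. Then sample $\widehat X$ from the posterior distribution at this value, in the model with weights $\hat c$.

The attack makes $\lceil e^{3\epsilon_2np}\rceil$ independent draws, where $\epsilon_2>0$ is specified below. Let $\widetilde H$ be the $d\times\ell$ matrix of entries $\widetilde T_{a\cup\{l\}}$ with $a\subseteq[k]$, $|a|=r-1$ and $l>k$. Its error-free version is $H=\Phi^\top\Xi$. Among the admissible draws, the attack minimizes
\[
\mathcal Q=|\widehat\Gamma|^2-\frac2\ell|\widehat\Phi\widetilde H|^2 .
\]
It outputs the rows of the minimizer, normalized and padded with zeros. If no draw is admissible, the output is arbitrary.

\emph{Step 5: some draw is good.} Call a draw \emph{good} if it is admissible, $\hat c=c$, and $\avg_ic_i^2|x_i-\hat x_i|^2/k\le\sqrt\eta$. If $(X,c)$ is admissible, a good draw has $|\widehat\Phi-\Phi|^2\le C\sqrt\eta\,n$, and hence $|\widehat\Gamma-\Gamma|^2\le C\sqrt\eta\,n$.

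A replica given the true $\cO(k,u\1)$ has the same law as $X$. By \eqref{eq:weakside} and Markov's inequality, it is good with conditional probability at least $\frac12$ given $X$, except on an event of probability at most $4\sqrt\eta+o(1)$.

Given $(X,\widetilde T)$, the relative entropy between the true and the simulated observation is at most $\frac12(|\widetilde T-T|^2/\Delta+u|X|^2)$. For small $u$ and $\Delta'$, this is at most $\epsilon_2np$ with probability tending to one. By data processing, each draw is then good with conditional probability at least $e^{-2\epsilon_2np}/(4|\mathcal N|)$. So a good draw occurs with probability at least $1-4\sqrt\eta-o(1)$.

\emph{Step 6: no draw is misleading.} Call an admissible draw \emph{misleading} if
\[
\big|\ell^{-1}|\widehat\Phi H|^2-\langle\widehat\Gamma,\Gamma\rangle\big|>\eta n .
\]
Suppose first that the draw is generated from $T$ in place of $\widetilde T$. Then $\Xi$ is independent of $X$ and the draw, and $\ell^{-1}|\widehat\Phi\Phi^\top\Xi|^2$ has conditional mean $\langle\widehat\Gamma,\Gamma\rangle$. When both pairs are admissible, $\|\widehat\Phi\Phi^\top\|\le C$. Bernstein's inequality for Gaussian quadratic forms shows that the probability of admissible $(X,c)$ and a misleading draw is at most $2e^{-\epsilon_3np}$, with $\epsilon_3=\eta^2/C$.

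Given the records and $\widetilde T$, the likelihood ratio of the actual draw to this one has second moment at most $\exp(|\widetilde T-T|^2/\Delta)$. Restrict to the event that $(X,c)$ is admissible and this exponent is at most $2\epsilon_2np$. By the Cauchy--Schwarz inequality, the probability of this event together with a misleading actual draw is at most $2e^{(\epsilon_2-\epsilon_3/2)np}$. Take $\epsilon_2=\epsilon_3/10$. A union bound shows that, with probability tending to one, no draw is misleading.

For small $\Delta'$, replacing $H$ by $\widetilde H$ changes $\mathcal Q$ by at most $\eta n$ for all admissible draws, with probability tending to one. Each of them then has $\big|\mathcal Q-|\widehat\Gamma-\Gamma|^2+|\Gamma|^2\big|\le3\eta n$. If a good draw occurs, the selected draw therefore has $|\widehat\Gamma-\Gamma|^2\le C\sqrt\eta\,n$. By \eqref{eq:identify},
\[
\avg_ic_i^4(1-\chi_i)\le C\sqrt\eta .
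\]
By C3, the fraction of records with $c_i^2<y<1$ is at most $(L+\log\kappa)/\log(1/y)$. Hence $\avg_i(1-\chi_i)$ is arbitrarily small when $\eta$ is small. Padding with zeros multiplies the score by $\sqrt{1-\epsilon_1}+o(1)$, and the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:logistic}}

\emph{Reduction to a moment tensor.} Write $\theta^*=\tau u$ with $|u|=1$, and let $\eta_i=\theta^{*\top}x_i$. With independent $g_i\sim N(0,1)$, put
\[
x_i^\circ=x_i-(u^\top x_i-g_i)u .
\]
These vectors are standard Gaussian and independent of $\eta=(\eta_i)_i$. Scores computed against $x_i$ and against $x_i^\circ$ differ by $O(p^{-1/2})$. Let $\gamma^2=\avg_ib^{(r)}(\eta_i)^2$ and $c_i=-b^{(r)}(\eta_i)/\gamma$, and form $T$ from these weights and the $x_i^\circ$.

Let $D\in\R^m$ collect the entries of $n^{-1/2}D^rM(\widetilde\theta)$ with distinct indices. We claim that
\begin{equation}
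\label{eq:reduce}
|D-\gamma T|^2=o_P(m).
\end{equation}
For any numbers $e_i$, we have $|n^{-1/2}\sum_ie_ix_i^{[r]}|^2\le\|\Phi_0\|^2\sum_ie_i^2|x_i|^2$. Since $b^{(r)}$ is Lipschitz, replacing $\widetilde\theta$ by $\theta^*$ causes a squared error of $O_P(np)|\widetilde\theta-\theta^*|^2=o_P(m)$.

The vectors $b^{(r)}(\eta_i)(x_i^{[r]}-x_i^{\circ[r]})$ are i.i.d., with second moment $O(p^{r-1})$. Their mean is $\E[b^{(r)}(\eta_1)x_1^{[r]}]$, which has bounded norm by Bessel's inequality. Replacing $x_i$ by $x_i^\circ$ thus causes an expected squared error of $O(p^{r-1}+n)=o(m)$. This proves \eqref{eq:reduce}.

\emph{The weights.} The function $b^{(r)}$ is a nonzero bounded rational function of $e^\eta$. It has finitely many real zeros, each of finite order, and $|\log b^{(r)}(\eta)^2|$ grows at most linearly at infinity. By the law of large numbers, $\gamma^2\to\gamma_\infty^2=\E b^{(r)}(\tau g)^2>0$. With probability tending to one, C3 holds with some finite $L$ and any $\kappa>\kappa_r(\tau)$.

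The Fourier transform of $b''$ is $\pi\omega/\sinh(\pi\omega)$, which is positive. For even $r$, it follows that $\sup|b^{(r)}|=|b^{(r)}(0)|>0$. As $\tau\to0$, we then have $\kappa_r(\tau)\to1$ and $\E\log\{b^{(r)}(\tau g)^2/\gamma_\infty^2\}\to0$. For $\tau\le\tau_r$, the weights are therefore balanced with probability tending to one. Both theorems hold for every sequence of weights satisfying their conditions, so we may apply them conditionally on $\eta$.

\emph{Part (a).} Let $\widetilde T$ be the rounded $D$ divided by $\gamma_\infty$. By \eqref{eq:reduce}, $|\widetilde T-T|\le(h/\gamma_\infty+o_P(1))\sqrt m$. Theorem~\ref{thm:all} applies when $h$ is small.

\emph{Parts (b) and (c).} Fix $h$, and let $\Delta\in(0,1)$. There is an event of probability tending to one on which $|D-\gamma T|^2/m$ is bounded by a deterministic null sequence, and the other $O(p^{r-1})$ entries of the summary are bounded by a power of $p$. Let $W$ be the summary on this event and a blank symbol otherwise. This modification changes the score by $o(1)$.

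Write $[\cdot]$ for rounding to the nearest integer. Given $\eta$ and $T_\Delta$, the variable $W$ is determined by $O(p^{r-1}\log p)$ bits together with the integers
\[
J_a=[D_a/h]-[\gamma T_{\Delta,a}/h],
\]
which we set to zero when $W$ is blank. For $0<\omega<1$ and real $y,z$,
\[
\big|[y+z]-[y]\big|\le\1\{\operatorname{dist}(y,\mathbb Z+\tfrac12)\le\omega\}+2|z|/\omega .
\]
Apply this twice, with $y=\gamma T_a/h$ and $\omega=\Delta^{1/4}$. Since $T_a$ is asymptotically standard normal given the weights,
\[
\limsup\frac1m\sum_a\E\big[|J_a|\bigm|\eta\big]\le C\Delta^{1/4},
\]
where $C$ does not depend on $\Delta$. An integer variable $J$ has entropy at most $C(\E|J|)^{1/2}$, by comparison with a two-sided geometric law. Hence, conditionally on $\eta$,
\[
I(X^\circ;W\mid T_\Delta)\le(C\Delta^{1/8}+o(1))np .
\]
Theorem~\ref{thm:nothing} gives $\limsup\mathcal S\le C\Delta^{1/32}$. The attack does not depend on $\Delta$, so letting $\Delta\to0$ completes the proof. \qed

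\begin{thebibliography}{99}\small

\bibitem{ah} J.~Alexander and A.~Hirschowitz. Polynomial interpolation in several variables. \emph{J. Algebraic Geom.}, 4, 1995.

\bibitem{bkr} J.~Barbier, J.~Ko, and A.~A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189, 2024.

\bibitem{bg} S.~Bubeck and S.~Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.}, 2018.

\bibitem{cbm} M.~Cairney-Leeming, S.~Bombari, and M.~Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.

\bibitem{cmx} H.-B. Chen, J.-C. Mourrat, and J.~Xia. Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue}, 5, 2022.

\bibitem{cov} L.~Chiantini, G.~Ottaviani, and N.~Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. \emph{Trans. Amer. Math. Soc.}, 369, 2017.

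\bibitem{eam} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 68, 2022.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem{heshao} X.~He and Q.-M. Shao. On parameters of increasing dimensions. \emph{J. Multivariate Anal.}, 73, 2000.

\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{lnp} M.~Ledoux, I.~Nourdin, and G.~Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.}, 25, 2015.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{lesieur} T.~Lesieur, L.~Miolane, M.~Lelarge, F.~Krzakala, and L.~Zdeborov\'a. Statistical and computational phase transitions in spiked tensor estimation. In \emph{ISIT}, 2017.

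\bibitem{mss} T.~Ma, J.~Shi, and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. In \emph{FOCS}, 2016.

\bibitem{mik} D.~Mikulincer. A CLT in Stein's distance for generalized Wishart moments and higher-order tensors. \emph{Int. Math. Res. Not.}, 2022.

\bibitem{mcj} L.~Montagnani, A.~C.~C. Coolen, and M.~A. Jonker. An accurate and single-communication federated inference algorithm. arXiv:2608.27063, 2026.

\bibitem{mourrat} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.}, 2, 2021.

\bibitem{nwz} J.~Niles-Weed and I.~Zadik. The all-or-nothing phenomenon in sparse tensor PCA. In \emph{NeurIPS}, 2020.

\bibitem{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.

\bibitem{tikh} K.~Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018.

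\bibitem{wll} Z.~Wang, J.~D. Lee, and Q.~Lei. Reconstructing training data from model gradient, provably. In \emph{AISTATS}, 2023.

\bibitem{wein} A.~S. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. In \emph{STOC}, 2023.

\bibitem{zhang} J.~Zhang. Enhancing federated learning methods with third-order optimization. arXiv:2611.39291, 2026.

\end{thebibliography}

\end{document}
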